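# Limits of ideal adaptation in translation-invariant wavelet regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an orthonormal basis, thresholding comes within a factor of about $2\log n$ of an oracle which knows which coefficients to keep. In practice, thresholding is usually averaged over all shifts of the basis. We ask whether the keep-or-kill oracle for this averaged estimator can also be imitated, under Gaussian noise of known variance. For every Daubechies wavelet, it cannot. On a class of signals of polynomially large norm, the oracle has total risk $O(\log^2 n)$, while every estimator has worst-case risk of order $n$, up to logarithms. At unit signal-to-noise ratio the gap is still a power of $n$. For the Haar wavelet we find the inequality which replaces the classical one. If the oracle risk is at most $R$ and the signal has norm at most $A$, where $C\log^2 n\le R\le\min(n,A^2)$, then the minimax risk is $\min(n,R^{5/6}A^{1/3})$ up to logarithms. Translation-invariant thresholding attains this rate. For averages over a fixed number $K$ of orthonormal bases, the best factor valid for all choices of bases is asymptotically $2K^2\log n$.

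**Keywords:** Cycle spinning, ideal risk, oracle inequality, redundant wavelet transform, minimax lower bounds.

## 1 Introduction

Consider the regression model

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\ldots,n=2^J,$$

with independent $N(0,1)$ errors. We identify $f$ with its vector of sampled values. The risk of an estimator is $\mathbb E\|\hat f-f\|^2$, which is $n$ times its Mean-Squared Error (MSE). The raw data have risk $n$.

Let $d_i$ be the coefficients of $f$ in an orthonormal basis. An oracle which knows $f$, but may only keep or kill each empirical coefficient, achieves the *ideal risk* $\sum_i\min(d_i^2,1)$. Donoho and Johnstone (1994) proved that soft thresholding satisfies

$$\mathbb E\|\hat f-f\|^2\le(2\log n+1)\Big\{1+\sum_i\min(d_i^2,1)\Big\}, \tag{1}$$

and that no estimator has an asymptotically smaller factor. This result, known as ideal spatial adaptation, is one of the main justifications of wavelet shrinkage.

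The most accurate forms of wavelet shrinkage do not use a single orthonormal basis. Translation-invariant (TI) denoising, or cycle spinning, averages over all shifts of the basis (Coifman and Donoho, 1995; Nason and Silverman, 1995). Antoniadis and Fryzlewicz (2005) obtain the best results for their scale-dependent SQRT thresholds in this way, and in some examples gain further by averaging over two wavelets. They also caution that an estimator assembled from more coefficients may have an advantage for that reason alone. This leads to two questions. How much could a perfect choice of coefficients gain from redundancy? Can a choice based on the data collect that gain?

The usual analysis answers neither. It applies (1) to each shift and then uses Jensen's inequality. The resulting benchmark is the average of the risks of $n$ oracles, which ignores cancellation between their errors. Blu and Luisier (2007) and Raphan and Simoncelli (2008) showed that optimising the risk of the final reconstruction instead gives practical improvements. De Canditiis, Pensky and Wolfe (2018) derived the exact diagonal oracle for a general finite frame. To our knowledge, it has not been determined whether the exact TI oracle satisfies an inequality like (1).

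In this paper we show that it does not, whatever estimator is used. For every Daubechies wavelet, the optimal factor over all signals is $n$ up to logarithms, which is what the raw data achieve. The reason is as follows. At a coarse scale, the TI transform has $n$ coefficients but carries very little variance, so the oracle can make many binary decisions almost free of charge. We construct signals for which many of these coefficients are very large, although discarding them causes almost no bias. The oracle can then use its decisions to write a description of the signal into the estimate.

The remaining sections are arranged as follows. Section 2 treats averages over a fixed number of bases, where a logarithmic factor is still possible. Section 3 gives the lower bounds for cycle spinning. Section 4 gives matching upper and lower bounds for the Haar wavelet, and Section 5 concludes. The proofs are in the Appendices.

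## 2 Ideal risk for an average of $K$ bases

Let $\{u_{k,i}\}_{i=1}^n$, $k=1,\ldots,K$, be orthonormal bases of $\mathbb R^n$. Keeping the coefficients in a set $S$ and averaging the $K$ reconstructions gives the estimator $T_Sy$, where $T_S=K^{-1}\sum_{(k,i)\in S}u_{k,i}u_{k,i}^T$. The ideal risk is

$$\mathcal I_K(f)=\min_S\big\{\|f-T_Sf\|^2+\operatorname{tr}T_S^2\big\}.$$

**Theorem 2.1** *For fixed $K\ge2$, as $n\to\infty$,*

$$\sup_{\text{bases}}\ \inf_{\hat f}\ \sup_{f\in\mathbb R^n}\frac{\mathbb E\|\hat f-f\|^2}{1+\mathcal I_K(f)}=(2+o(1))K^2\log n .$$

An upper bound of this order also follows from results on aggregation of affine estimators (Dalalyan and Salmon, 2012; Bellec, 2018). The new parts are the constant and the lower bound, which uses specially constructed bases. The estimator in the proof is a progressive mixture (see Catoni, 2004) over all sets $S$, and is not intended for computation.

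## 3 Risk properties of the translation-invariant oracle

Locations are read modulo $n$. We label the scale $j=0,\ldots,J-1$ by its length $h=2^{J-j}$. A Daubechies filter with $r$ vanishing moments is a real polynomial $\mathsf m$ of degree $2r-1$ with $\mathsf m(1)=\sqrt2$ and

$$|\mathsf m(e^{i\omega})|^2=2\cos^{2r}(\omega/2)\sum_{k=0}^{r-1}\binom{r-1+k}{k}\sin^{2k}(\omega/2). \tag{2}$$

This covers the Extremal Phase and Least Asymmetric families (Daubechies, 1992), and $r=1$ gives Haar. Put $\mathsf g(z)=-z^{2r-1}\mathsf m(-1/z)$. The discrete wavelet $\psi_h$ has generating polynomial

$$\psi_h(z)=\mathsf g(z^{h/2})\prod_{i\ge0:\,2^i<h/2}\mathsf m(z^{2^i}), \tag{3}$$

and is supported in $[0,2rh)$. Its periodised translate by $x$ is the *atom* $\psi_{h,x}$, and we write $d_{h,x}(f)=\langle f,\psi_{h,x}\rangle$.

For each shift $s$, the atoms with $x\equiv s\pmod h$, together with the constant unit vector, form an orthonormal basis. Averaging over $s$ turns a *mask* $a=(a_{h,x})$ of multipliers into the estimator $T_ay$, where

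$$T_a=\Pi+\sum_h h^{-1}\sum_x a_{h,x}\psi_{h,x}\psi_{h,x}^T$$

and $\Pi$ is the projection onto constants. If $a\equiv1$ then $T_a=I$. The risk of $T_ay$ and the TI ideal risk are

$$R(a,f)=\|f-T_af\|^2+\operatorname{tr}T_a^2,\qquad \mathcal I(f)=\min_{a_{h,x}\in\{0,1\}}R(a,f).$$

Note that $1\le\mathcal I(f)\le n$. With infima taken over all estimators, define

$$\rho_n(R,A)=\inf_{\hat f}\sup_{\mathcal I(f)\le R,\ \|f\|\le A}\mathbb E\|\hat f-f\|^2,\qquad
\Lambda_n(A)=\inf_{\hat f}\sup_{\|f\|\le A}\frac{\mathbb E\|\hat f-f\|^2}{\mathcal I(f)} .$$

Thus $\Lambda_n(\infty)$ is the counterpart of the factor $2\log n$. From now on, $c$ and $C$ are positive constants which depend only on the filter and may change from line to line.

**Theorem 3.1** *For every Daubechies filter and all sufficiently large $n$,*

$$\rho_n(C\log^2n,\,n^C)\ge\frac{c\,n}{\log^{2r+7}n}.$$

*Consequently, $c\,n/\log^{2r+9}n\le\Lambda_n(\infty)\le n$.*

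The signals in Theorem 3.1 have a very high signal-to-noise ratio. A polynomial gap remains when this ratio is at most one, that is, when $A=\sqrt n$.

**Theorem 3.2** *For every Daubechies filter and all sufficiently large $n$,*

$$\rho_n\big(Cn^{1/(4r+1)},\sqrt n\big)\ge c\,n^{1/(2r+1)}/\log n .$$

In terms of MSE, the oracle attains the rate $n^{-4r/(4r+1)}$ on a class where no estimator improves on $n^{-2r/(2r+1)}/\log n$. The signals are perturbations of one cosine wave. The proof starts from the known fact that averaging over shifts doubles the approximation order of the low-pass projection (Saito and Beylkin, 1993; Coifman and Donoho, 1995).

## 4 A matching oracle inequality for the Haar wavelet

Let $\hat f^{TI}$ be the TI Haar hard thresholding estimator, with the smooth coefficient unchanged and with any threshold profile such that

$$2j\log2\le t_j^2\le4\log n,\qquad j=0,\ldots,J-1. \tag{4}$$

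This includes the universal threshold. It also includes the SQRT profiles $t_j^2=2\log n\,\{\theta+(1-\theta)j/(J-1)\}$, $0\le\theta\le1$, of Antoniadis and Fryzlewicz (2005).

**Theorem 4.1** *For the Haar wavelet, every $f$, and every mask with entries in $[0,1]$,*

$$\mathbb E\|\hat f^{TI}-f\|^2\le C\log^7n\,\big\{R(a,f)+R(a,f)^{5/6}\|f\|^{1/3}\big\}.$$

**Theorem 4.2** *For the Haar wavelet and $C\log^2n\le R\le\min(n,A^2)$,*

$$\frac{c}{\log^5n}\min\big(n,R^{5/6}A^{1/3}\big)\le\rho_n(R,A)\le C\log^7n\,\min\big(n,R^{5/6}A^{1/3}\big).$$

*The estimator $\hat f^{TI}$ attains the upper bound without knowledge of $R$ or $A$.*

We note three consequences for the Haar wavelet.

1. Taking $R$ of order $\log^2n$ shows that $\Lambda_n(A)$ equals $\min(n,A^{1/3})$ up to logarithms, for all $A\ge\sqrt n$. At unit signal-to-noise ratio, the optimal factor is $n^{1/6}$ up to logarithms.
2. If $\|f\|^2\le n$, the MSE of $\hat f^{TI}$ is at most $C\log^7n$ times the ideal MSE raised to the power $5/6$. No estimator achieves a larger power.
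3. The proof of Theorem 4.1 applies to each shift separately, so it also limits what cycle spinning can gain. For $\|f\|^2\le n$, no fixed mask reduces the MSE of decimated thresholding below its power $6/5$, up to logarithms.

## 5 Conclusion

Ideal spatial adaptation survives averaging over $K$ bases, at a worst-case additional cost of $K^2$. It fails under full cycle spinning, for every Daubechies wavelet. The classical guarantee obtained from (1) remains valid, and our results do not question the good practical performance of TI denoising. They show that a large gap between a TI estimator and the exact TI oracle need not indicate a poor choice of thresholds. For the Haar wavelet, every profile satisfying (4) is already optimal, up to logarithms, on the classes of Theorem 4.2.

We have not optimised the logarithmic factors. For $r\ge2$ at a fixed signal-to-noise ratio, we have proved that the gap is polynomial but have not determined its exponent.

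## A Proof of Theorem 2.1

*Upper bound.* Using an independent Brownian bridge, construct $Y_s=sf+W_s$, $0\le s\le1$, where $W$ is a Brownian motion and $Y_1=y$. Let $\epsilon=1/\log n$. For $s\ge\epsilon$, put $\delta_S(s)=T_SY_s/s$ and

$$L_S(s)=\exp\Big\{\int_\epsilon^s\langle\delta_S,dY\rangle-\frac12\int_\epsilon^s\|\delta_S\|^2\Big\},\qquad
\bar\delta=\frac{\sum_S\pi_SL_S\delta_S}{\sum_S\pi_SL_S}.$$

Here $\pi_S\propto(Kn)^{-|S|}$ is a probability vector, so $\log(1/\pi_S)\le|S|\log(Kn)+1$.

By Itô's formula, $\sum_S\pi_SL_S$ is the same exponential with $\bar\delta$ in place of $\delta_S$. It is at least $\pi_SL_S$. Taking logarithms and expectations gives

$$\mathbb E\int_\epsilon^1\|\bar\delta-f\|^2\le\int_\epsilon^1\big\{\|f-T_Sf\|^2+s^{-1}\operatorname{tr}T_S^2\big\}ds+2\log(1/\pi_S).$$

The diagonal terms of $\operatorname{tr}T_S^2$ show that $|S|\le K^2\operatorname{tr}T_S^2$. By Jensen's inequality, $\hat f=(1-\epsilon)^{-1}\mathbb E(\int_\epsilon^1\bar\delta\mid y)$ has risk at most

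$$(1-\epsilon)^{-1}\big[\{2K^2\log(Kn)+\log(1/\epsilon)\}\mathcal I_K(f)+2\big].$$

*Lower bound.* Let the first basis be $e_1,\ldots,e_n$, and put $w=(n-1)^{-1/2}\sum_{i\ge2}e_i$. Let each of the other bases contain $v=e_1\cos\alpha+w\sin\alpha$. For $\mu>0$ and $U\subset\{2,\ldots,n\}$, define

$$f_U=\mu\sqrt{n-1}\,\{K\alpha^{-1}e_1+(K-1)w\}+\mu\sum_{i\in U}e_i .$$

Keep $e_1$ and $e_i$, $i\in U$, in the first basis, and keep $v$ in the others. As $\alpha\to0$ with $n$ and $\mu$ fixed, direct calculation gives $T_Sf_U=f_U+O(\alpha)$ and $\operatorname{tr}T_S^2=1+|U|/K^2+O(\alpha)$. Hence $\mathcal I_K(f_U)\le2+|U|/K^2$ for small $\alpha$.

Take $s=\lceil\log n\rceil$ disjoint blocks of $N=\lfloor(n-1)/s\rfloor$ indices, and let $U$ contain one uniformly chosen index from each, independently. Fix $0<\tau<1$ and let $\mu^2=2\tau\log N$. The Bayes risk for one spike of this height at a uniform position among $N$ is $(1-o(1))\mu^2$ (Johnstone, 2019, Chapter 8). The ratio in the theorem is therefore at least $(1-o(1))s\mu^2/(3+s/K^2)$. Letting $\tau\uparrow1$ completes the proof. $\square$

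## B Two lemmas

Write $Df(t)=f(t)-f(t-1)$. The superscript $\mathrm H$ refers to the Haar wavelet, for which

$$D\Big(\sum_xv_x\psi^{\mathrm H}_{h,x}\Big)(t)=h^{-1/2}(v_t-2v_{t-h/2}+v_{t-h}). \tag{5}$$

Put $\Psi_h(\omega)=h^{-1/2}|\psi_h(e^{i\omega})|$. The operator

$$B^{(h)}=\sum_{h'\le h}h'^{-1}\sum_x\psi_{h',x}\psi_{h',x}^T$$

is circulant, with symbol $b_h=\sum_{h'\le h}\Psi_{h'}^2$.

**Lemma B.1** *Let $|\omega|\le\pi$.*

*(a) $\Psi_h\ge(\Psi_h^{\mathrm H})^r$, and $\Psi_h(\omega)\asymp(h|\omega|)^r$ when $h|\omega|\le2\pi$.*

*(b) $b_h(\omega)\asymp\min(1,h|\omega|)^{2r}$.*

*(c) For all $s$ and $f$, $\sum_{x\equiv s\,(\mathrm{mod}\,h)}d_{h,x}(f)^2\le C\langle B^{(h)}f,f\rangle$.*

*Proof.* The sum in (2) is at least one, which gives $\Psi_h\ge(\Psi_h^{\mathrm H})^r$. The zero of $\mathsf g$ at $1$ gives $\Psi_h\le C(h|\omega|)^r$. For $h|\omega|\le2\pi$,

$$\Psi_h^{\mathrm H}(\omega)=\frac{2\sin^2(h\omega/4)}{h|\sin(\omega/2)|}\ge\frac{h|\omega|}{\pi^2}.$$

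This proves (a). The upper bound in (b) follows by summation and from $b_h\le1$. For the lower bound, use the largest $h'\le h$ with $h'|\omega|\le2\pi$.

For (c), split $f$ into its frequencies $|\omega|\ge\pi/h$ and $|\omega|<\pi/h$. For the first part, use Bessel's inequality and (b). For the second there is no aliasing, so the sum equals $h^{-1}\sum_xd_{h,x}^2$, which is one term of the quadratic form. $\square$

The next lemma is the source of all our lower bounds for cycle spinning.

**Lemma B.2** *Let $a$ be a $0$–$1$ mask, $B=I-T_a$, and $f_0\in\mathbb R^n$. Let $X$ be a union of $M$ disjoint runs of $w\ge1$ consecutive locations. Suppose that $a_{h,x}=0$ on $X$, and that $X$ is disjoint from $X+h/2$ and $X+h$. Put $P_X=h^{-1}\sum_{x\in X}\psi_{h,x}\psi_{h,x}^T$, and assume that*

*(i) $P_X\preceq\eta B$, where $\eta=1/200$;*

*(ii) $\gamma\le d_{h,x}(f_0)\le3\gamma$ on $X$, where $\gamma^2(w/h)^{2r+1}\ge1$;*

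*(iii) the atoms $\psi_{h,x}$, $x\in X$, lie in a $B$-invariant subspace $\mathcal V$ on which $B\succeq\lambda I$, $\lambda>0$.*

*Then $\rho_n(R,A)\ge cM/\log(2+A)$, where*

$$R=\|Bf_0\|^2+\operatorname{tr}T_a+|X|/h,\qquad A=\|f_0\|+\{\langle Bf_0,f_0\rangle/\lambda\}^{1/2}.$$

*Proof.* Let $\xi$ be any union of runs, and change the mask so that the atoms in $\xi$ are kept. Then $B$ becomes $B_\xi=B-P_\xi\succeq B/2$. Let $g_\xi\in\mathcal V$ solve $B_\xi g_\xi=P_\xi f_0$, and put $f_\xi=f_0+g_\xi$. The bias is unchanged, since $B_\xi f_\xi=Bf_0$.

By (i) and the Cauchy–Schwarz inequality,

$$\tfrac12\langle Bg_\xi,g_\xi\rangle\le\langle P_\xi f_0,g_\xi\rangle\le\langle P_Xf_0,f_0\rangle^{1/2}\{\eta\langle Bg_\xi,g_\xi\rangle\}^{1/2}.$$

Thus $\langle Bg_\xi,g_\xi\rangle\le4\eta\langle P_Xf_0,f_0\rangle$. It follows that $\|f_\xi\|\le A$ and

$$\sum_{x\in X}d_{h,x}(g_\xi)^2\le36\eta^2\gamma^2|X|. \tag{6}$$

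Also $\mathcal I(f_\xi)\le R$, because $\operatorname{tr}T^2\le\operatorname{tr}T$ when $0\preceq T\preceq I$.

Suppose that $\xi$ and $\xi'$ differ in at least $M/8$ runs. Put $\chi=\mathbb I_\xi-\mathbb I_{\xi'}$ and $v_x=\chi(x)d_{h,x}(f_{\xi'})$. Then $\|v\|^2\le16\gamma^2|X|$ and

$$B_\xi(f_\xi-f_{\xi'})=(P_\xi-P_{\xi'})f_{\xi'}=h^{-1}\psi_h*v .$$

At the $i$th point $x$ of a run, set $\varphi(x)=\chi(x)\sin^2\{\pi i/(w+1)\}$, and let $\varphi=0$ off $X$. Then $\|D\varphi\|^2\le C|X|/w^2$. By (ii) and (6),

$$\langle\varphi,v\rangle\ge(1/16-6\eta)\gamma|X|\ge\gamma|X|/32 .$$

By (5), $v=h^{1/2}D(\psi_h^{\mathrm H}*v)$ on $X$. Summation by parts therefore gives

$$h^{-1}\|\psi_h^{\mathrm H}*v\|^2\ge c\gamma^2|X|(w/h)^2 .$$

Lemma B.1(a) and Jensen's inequality in the Fourier domain yield

$$h^{-1}\|\psi_h*v\|^2\ge\big(h^{-1}\|\psi_h^{\mathrm H}*v\|^2\big)^r\|v\|^{2-2r}\ge c\gamma^2|X|(w/h)^{2r}.$$

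As $\|B_\xi\|\le1$, we obtain $\|f_\xi-f_{\xi'}\|^2\ge cM\gamma^2(w/h)^{2r+1}\ge cM$.

By the Varshamov–Gilbert bound, there is a set $\mathcal P$ of at least $e^{cM}$ signals $f_\xi$ with mutual distances at least $\Delta=c\sqrt M$. Halve the radius $2A$ until it falls below $\Delta$, which takes $L\le C\log(2+A)$ steps. At each step, cover each ball of $\mathcal P$ using a maximal separated subset. Since the final balls are singletons, some step produces $N\ge|\mathcal P|^{1/L}$ points. These points are more than $\varrho/2$ apart and lie in a ball of radius $\varrho\ge\Delta$.

Multiplying a signal by a number in $[0,1]$ does not increase its norm or its ideal risk. We may therefore shrink these points until their squared radius is $\min(\varrho^2,c\log N)$. Fano's inequality, or the two-point bound for small $N$ (Tsybakov, 2009, Chapter 2), gives a minimax risk of at least $c\min(\varrho^2,\log N)\ge cM/L$. $\square$

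## C Proof of Theorem 3.1

The case $r=1$ follows from Theorem 4.2 with $A=n^3$, so let $r\ge2$. Let $H$ and $h$ be the largest powers of two with $H\le n/(8r)$ and $h\le H/J^2$. Let $\mathcal V$ be the space of vectors with mean zero.

By Lemma B.1, there is $f^*\in\mathcal V$ with

$$d_{2,x}(f^*)=\mathbb I\{x=1\}-\mathbb I\{x=0\},\qquad 1\le\|f^*\|\le n^C .$$

**Step 1: a coarse atom which is almost orthogonal to $f^*$.** By (2), $\mathsf g$ has an $r$-fold root at $1$ and $r-1$ further nonzero roots off the unit circle. For $h'\le H$, let $\nu_t$ be the Laurent coefficients of $\psi_{h'}(z)/\mathsf g(z)$ on that circle. Then $\psi_{h',x}=\sum_t\nu_{t-x}\psi_{2,t}$, and hence

$$d_{h',x}(f^*)=\sum_{l\in\mathbb Z}(\nu_{1-x+ln}-\nu_{-x+ln}). \tag{7}$$

The polynomial $\psi_{h'}(z)/(1-z)^r$ has coefficients bounded by $n^C$. The Laurent coefficients of $(1-z)^r/\mathsf g(z)$ decay exponentially. Thus, with distances taken on the circle,

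$$|d_{h',x}(f^*)|\le n^C\exp\{-c\operatorname{dist}(0,[x,x+2rh'])\}. \tag{8}$$

We also need a lower bound when $h'=H$. Let $\zeta$ be a root of $\mathsf g$ which maximises $|\log|\zeta||$. Reversing time if necessary, we may assume that $|\zeta|<1$. The identity $\mathsf m(z)\mathsf m(1/z)+\mathsf g(z)\mathsf g(1/z)=2$ shows that $\mathsf m(\zeta)\ne0$. The roots of $\mathsf m$ are the negative reciprocals of those of $\mathsf g$, so maximality gives $\mathsf m(\zeta^{2^i})\ne0$ for $i\ge1$. Since $\mathsf m(0)\mathsf g(0)\ne0$, formula (3) gives $|\psi_H(\zeta)|\ge n^{-C}$.

For $k\ge2$, the residue theorem gives $\nu_{1-k}-\nu_{-k}=\sum_zp_z(k)z^k$. Here $z$ runs over the roots of $\mathsf g$ inside the unit disc, and $p_z$ is a polynomial of degree less than the multiplicity of $z$. The leading coefficient of $p_\zeta$ is a fixed nonzero multiple of $\psi_H(\zeta)$. Such sequences form a fixed space of dimension less than $r$, on which the shift is invertible. Consequently, among the $r$ consecutive terms starting at $k$, one has modulus at least $n^{-C}e^{-Ck}$.

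Take $k$ to be a sufficiently large multiple of $J$. The terms with $l\ne0$ in (7) are then exponentially small in $n$. Together with (8), this gives an atom $u=\psi_{H,x}$, with $0<x\le CJ$, such that

$$n^{-C}\le|\langle u,f^*\rangle|\le n^{-r-2}. \tag{9}$$

**Step 2: the mask.** Let $W$ consist of $\psi_{2,0}$, $\psi_{2,1}$, and the atoms with $4\le h'\le h$ and $\operatorname{dist}(0,[x,x+2rh'])<J^2$. Kill $u$ and all atoms outside $W$ with $h'\le h$. Keep the rest. Then

$$B=B^{(h)}-P_W+H^{-1}uu^T,\qquad P_W=\sum_Wh'^{-1}\psi_{h',x}\psi_{h',x}^T .$$

Both $\operatorname{tr}P_W$ and $\operatorname{tr}T_a$ are at most $CJ^2$.

For $f\in\mathcal V$, put $\mathcal E=\langle Bf,f\rangle$ and $f'=f-d_{2,1}(f)f^*$. The finest coefficients of $f'$ sum to zero, vanish at $x=1$, and equal killed coefficients of $f$ for $x\ne0,1$. Hence $\|f'\|\le n^C\mathcal E^{1/2}$. Also $|\langle u,f\rangle|\le(H\mathcal E)^{1/2}$, so (9) gives $|d_{2,1}(f)|\le n^C\mathcal E^{1/2}$. Therefore $B\succeq n^{-C}I$ on $\mathcal V$.

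Let $f_0\in\mathcal V$ solve $Bf_0=f^*/\|f^*\|$. Then $\|f_0\|\le n^C$. With $F=H^{-1}\langle u,f_0\rangle$, the bound (8) gives

$$1\le\|f^*\|=\langle f_0,Bf^*\rangle=F\langle u,f^*\rangle+o(1).$$

Thus $|F|\ge n^{r+2}/2$, although the bias $Bf_0$ has norm one.

**Step 3: many killed coefficients are large.** Put $\beta(x)=d_{h,x}(f_0)$ and $\phi(x)=d_{h,x}(u)$, so that $|\phi|\le1$. Convolutions commute, and $P_Wf_0$ is supported near $0$. Therefore

$$|B^{(h)}\beta(x)+F\phi(x)|\le1\qquad\text{if }\operatorname{dist}(x,0)\ge5rh. \tag{10}$$

The kernel of $I-B^{(h)}$ is $h^{-1}$ times the autocorrelation of the discrete scaling function. It is bounded by $1/h$ and supported in $(-2rh,2rh)$.

The functions $s\mapsto H^{1/2}u(\lfloor Hs\rfloor)$ converge weakly in $L^2(0,2r)$ to the continuous Daubechies wavelet $\psi$. This function is nonzero and vanishes on $(2r-1,2r)$, so it is not a polynomial on $(0,2r)$. Hence there is $\vartheta\in C_c^\infty(0,2r)$ with $\int\psi\,\vartheta^{(r)}\ne0$.

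By Lemma B.1(a), the first nonzero moment of $\psi_h$ is the $r$th, and it has order $h^{r+1/2}$. A Taylor expansion of $\vartheta$ now gives

$$\Big|\sum_x\vartheta(x/H)\phi(x)\Big|\ge cH(h/H)^{r+1/2}\ge cnJ^{-2r-1}.$$

The vector $B^{(h)}\vartheta(\cdot/H)$ is bounded by $C$ and supported in an interval $Z$ at distance at least $cn$ from $0$. Testing (10) against $\vartheta(\cdot/H)$ yields

$$\sum_{x\in Z}|\beta(x)|\ge c|F|nJ^{-2r-1}.$$

If $|\beta|\le4|F|$ on $Z$, then at least $cnJ^{-2r-1}$ points of $Z$ satisfy $|\beta|\ge c|F|J^{-2r-1}$.

Otherwise, start from a point of $Z$ where $|\beta|>4|F|$. Whenever possible, move by at most $2rh$ to a point where $|\beta|$ is more than twice as large. As $|\beta|\le n^C$, this stops at a point $x_0$ after a total distance $O(Jh)=o(n)$. By (10),

$$h^{-1}\sum_{|x-x_0|<2rh}|\beta(x)|\ge|\beta(x_0)|/2,$$

and every term in the sum is at most $2|\beta(x_0)|$. So at least $ch$ of the terms exceed $c|F|$.

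In both cases, at least $cnJ^{-2r-1}$ killed atoms at scale $h$ have $|\beta|\ge n^{r+1}$. Classify them by sign, by the dyadic size of $|\beta|$, and by location in intervals of length $h/2$. There are at most $CJ^3$ classes. After changing the sign of $f_0$ if necessary, one class $X_0$ has at least $cnJ^{-2r-4}$ elements and satisfies $\gamma\le\beta\le2\gamma$, with $\gamma\ge n^{r+1}$.

**Step 4: condition (i).** By Lemma B.1(c), every atom with $h'\le h$ satisfies $\psi_{h',x}\psi_{h',x}^T\preceq CB^{(h)}$. With inverses taken on $\mathcal V$, it follows that $\operatorname{tr}\{(B^{(h)})^{-1}P_W\}\le CJ^2$. Hence $\langle Bf,f\rangle\ge\frac12\langle B^{(h)}f,f\rangle$ on a subspace $\mathcal S\subset\mathcal V$ of codimension at most $CJ^2$.

Compute $\operatorname{tr}(B^{-1}P_{X_0})$ in a $B$-orthonormal basis which extends a basis of $\mathcal S$. The vectors in $\mathcal S$ contribute at most $C|X_0|/h\le C$. Each of the others contributes at most one, because $P_{X_0}\preceq B$. Thus the trace is at most $CJ^2$.

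This trace is a sum of nonnegative terms indexed by $X_0$. Retaining the smallest fraction $c/J^2$ of them gives a set $X$ with $\operatorname{tr}(B^{-1}P_X)\le\eta$, and so $P_X\preceq\eta B$. Lemma B.2 now applies with $w=1$, $M\ge cnJ^{-2r-6}$, $R\le CJ^2$ and $A\le n^C$. The bound $\Lambda_n(\infty)\le n$ follows by taking $\hat f=y$. $\square$

## D Proof of Theorem 3.2

Choose a power of two $p\asymp n^{1/(4r+1)}$ and put $h=n/p$. Kill exactly the scales $h'\le h$, so that $B=B^{(h)}$ and $\operatorname{tr}T_a=p$. By Lemma B.1, condition (iii) holds on the vectors of mean zero, with $\lambda\asymp p^{-2r}$.

Let $f_0(t)=c_1\cos(2\pi t/n+\alpha)$. Then $\|Bf_0\|^2\le Cnp^{-4r}\le Cp$. For a small constant $c_1$, the number $A$ in Lemma B.2 is at most $\sqrt n$. Choose the phase $\alpha$ so that $d_{h,x}(f_0)=2\gamma\cos(2\pi x/n)$ with $\gamma>0$. Then $\gamma^2\asymp np^{-2r-1}$, and

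$$w=\lceil h\gamma^{-2/(2r+1)}\rceil\asymp n^{2r/(2r+1)}=o(h).$$

Let $X$ be the union of the intervals $[2ih,\,2ih+w\lfloor\delta h/w\rfloor)$ for $0\le i<p/16$. Condition (ii) holds because $X\subset[0,n/6]$. The set $X$ meets at most $\delta h$ residue classes modulo $h$, so Lemma B.1(c) gives $P_X\preceq C\delta B$. For a small constant $\delta$, Lemma B.2 applies with $R\le Cp$ and $M\asymp n/w\asymp n^{1/(2r+1)}$. $\square$

## E Proof of Theorem 4.1

In this appendix and the next, all atoms are Haar atoms. With $z=x+h/2$ denoting the *centre* of $\psi_{h,x}$,

$$d_{h,x}(g)=-h^{-1/2}\sum_t(h/2-|t-z|)_+Dg(t),\qquad d_{h,x}(g)^2\le h^2\sum_{x<t<x+h}Dg(t)^2. \tag{11}$$

Put $R=R(a,f)$ and $e=f-T_af$. Then

$$\mathcal E:=\sum_{h,x}h^{-1}(1-a_{h,x})d_{h,x}(f)^2=\langle e,f\rangle\le R^{1/2}\|f\|.$$

We shall show that $f$ is close to a step function with few jumps.

**Step 1: a local scale.** For a dyadic interval $Q$ of length $h\ge2$, let $\bar a_Q=h^{-1}\sum_{x\in Q}a_{h,x}$. Divide $Q$ into $\min(h,8)$ equal parts. Two atoms of scale $h$ located in the same part have inner product at least $1/2$. All terms in the expansion of $\operatorname{tr}T_a^2$ are nonnegative, so $\sum_Q\bar a_Q^2\le32R$.

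Call $Q$ *heavy* if $\bar a_Q>\epsilon=c_2/J^2$, where $c_2$ is a small constant. There are at most $CJ^4R$ heavy intervals. Define

$$\ell(t)=\frac1{16}\min\Big[n,\ \min_{Q\text{ heavy}}\{|Q|+\operatorname{dist}(t,Q)\}\Big].$$

This function is $1/16$-Lipschitz, and $V:=\sum_t1/\ell(t)\le CJ^5R$. If $h\le8\ell(x)$, the dyadic interval of length $h$ containing $x$ is not heavy. Hence, for all $h$ and $t$,

$$h^{-1}\sum_{t-h\le x\le t,\ \ h\le8\ell(x)}a_{h,x}\le2\epsilon. \tag{12}$$

Define the seminorm $|g|_\ell^2=\sum_{t:\,\ell(t)\ge1}\ell(t)^2Dg(t)^2$.

**Step 2: fine atoms.** Call $(h,x)$ *fine* if $h\le\ell(x)$. Let $U=\sum_hU_h$ be the part of $T_a$ made of fine atoms. By (12), $\|U_h\|\le2\epsilon$.

For a fine atom and $x\le t\le x+h$, we have $\ell(t)\asymp\ell(x)$ and $\ell(t)\ge1$. By (5), (11) and (12),

$$|U_hg|_\ell^2\le Ch^{-3}\sum_{x:\,h\le\ell(x)}\ell(x)^2a_{h,x}d_{h,x}(g)^2\le C\epsilon|g|_\ell^2 .$$

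For small $c_2$, the operator $U$ therefore contracts both $\|\cdot\|$ and $|\cdot|_\ell$ by a factor $1/2$. Put $u=(T_a-U)f$, so that $(I-U)f=u+e$. The Neumann series gives

$$f=g+e',\qquad |g|_\ell\le2|u|_\ell,\qquad\|e'\|^2\le4R. \tag{13}$$

**Step 3: the remaining atoms.** Write $u=u_1-u_2$, where

$$u_1=\Pi f+\sum_{\text{not fine}}h^{-1}d_{h,x}(f)\psi_{h,x},\qquad u_2=\sum_{\text{not fine}}h^{-1}(1-a_{h,x})d_{h,x}(f)\psi_{h,x}.$$

Fix $t$ with $\ell(t)\ge1$, and let $H$ be the smallest power of two exceeding $4\ell(t)/3$. By (5), only atoms with $x\in\{t,t-h/2,t-h\}$ affect differences at $t$. These atoms are all fine if $h\le H/4$, and none is fine if $h\ge H$. Since $\sum_{h\ge H/2}\ell(t)^2/h^2\le C$, the Cauchy–Schwarz inequality and summation over $t$ give $|u_2|_\ell^2\le C\mathcal E$.

The full reconstruction from $\Pi$ and the scales $h\ge H$ is a triangular moving average of $f$ with half-width $H/2$. Its difference at $t$ is $-4H^{-3/2}d_{H,t-H/2}(f)$. So $Du_1(t)$ involves only this coefficient and, when $H\ge4$, at most three coefficients of scale $H/2$.

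Let $\mathcal N$ be the set of atoms which arise in this way as $t$ varies. Each arises for at most three values of $t$, and so

$$|u_1|_\ell^2\le C\sum_{\mathcal N}h^{-1}d_{h,x}(f)^2\le C\mathcal E+C\sum_{\mathcal N}h^{-1}a_{h,x}d_{h,x}(f)^2 .$$

On $[t-H/2,t+H/2]$ we have $11H/32\le\ell\le H$. Hence an atom in $\mathcal N$ has $h\le8\ell(x)$, and its interior points $x<t'<x+h$ satisfy $\ell(t')\asymp h$ and $\ell(t')\ge1$. When $H=2$, the last inequality holds because the only interior point is $t$ itself.

Substituting $f=g+e'$ and using (11) and (12), the last sum is at most $C\epsilon|g|_\ell^2+CR$. For small $c_2$, (13) now gives $|g|_\ell^2\le C(\mathcal E+R)$.

**Step 4: approximation and risk.** Let $m=\max\{1,(\|f\|^2/R)^{1/6}\}$. Cut the circle at $0$, and cut again whenever the sum of $1/\ell(t)$ since the previous cut exceeds $1/m$. This makes at most $1+mV$ cuts. On a piece with $k$ interior points, those points satisfy $\ell\ge1$ and $\ell\ge\frac{15}{16}mk$.

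Replace $g$ by its mean on each piece. The squared error on a piece is at most $2k^2\sum Dg(t)^2$, summed over its interior points, so the total is at most $Cm^{-2}|g|_\ell^2$. The resulting step function $s$ therefore satisfies

$$\|f-s\|^2\le C(R+\mathcal E/m^2)\le CmR .$$

In any shifted Haar basis, each jump of $s$ affects at most $J$ coefficients. In every such basis,

$$\sum\min\{d_{h,x}(f)^2,1\}\le J(1+mV)+\|f-s\|^2\le CJ^6mR .$$

Hard thresholding at $t$ estimates a coefficient $d$ with risk at most $C(1+t^2)\{\min(d^2,1)+e^{-t^2/2}\}$. For $|d|\ge1$ this holds because the error is at most $t+|\varepsilon|$. For $|d|<1$, the risk is at most $d^2+\mathbb E\varepsilon^2\mathbb I\{|d+\varepsilon|>t\}$, and the second term is an even function of $d$ with uniformly bounded second derivative.

By (4), $\sum_j2^je^{-t_j^2/2}\le J$. Each shifted estimator therefore has risk at most $C\min(J^7mR,\,Jn)$. By Jensen's inequality, so does their average. This proves Theorem 4.1 and the upper bound in Theorem 4.2. $\square$

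## F Proof of the lower bound in Theorem 4.2

Put $\kappa=\min\{(A^2/R)^{1/6},n/R\}$. We must show that $\rho_n(R,A)\ge cR\kappa/J^5$.

A signal supported on $\lfloor R/2\rfloor$ consecutive points has ideal risk at most $1+R/2+J\le R$, as we may keep all atoms meeting its support. These signals include a cube $\{-1,1\}^{\lfloor R/2\rfloor}$, so $\rho_n(R,A)\ge cR$. We may therefore assume that $\kappa\ge C_2J^2$, where the large constant $C_2$ is chosen last.

Write $\operatorname{osc}(f;Q)$ for the sum of squared deviations of $f$ from its mean on $Q$.

**Step 1: one segment.** Let $q$ be a power of two, and let $\mathcal E=\sum h^{-1}d_{h,x}(f)^2$, summed over the atoms supported in $[0,3q)$. We claim that

$$\operatorname{osc}(f;[0,3q))\le CJ\mathcal E. \tag{14}$$

For $0\le x\le q$, let $\mu_x$ and $O_x$ be the mean and oscillation of $f$ on $[x,x+2q)$. Expanding in the Haar basis of each such window gives

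$$\sum_xO_x\le2q\mathcal E,\qquad f(x)-\mu_x=\sum_{h\le2q}h^{-1/2}d_{h,x}(f).$$

Let $\mu$ be the mean on $[q,2q)$. Both $q(\mu-\mu_x)^2$ and $\operatorname{osc}(f;[q,2q))$ are at most $O_x$. Hence the sum of $(f-\mu)^2$ is at most $2\mathcal E$ on the middle third, and at most $(2J+4)\mathcal E$ on the first third. The last third is symmetric, which proves (14).

**Step 2: a chain of segments.** Put $t_i=3qi$, and consider the arc made of the segments $[t_i,t_{i+1})$, $0\le i\le2k+1$. Kill the following atoms:

1. all atoms supported in one segment;
2. the atoms of scale $8q$ with centre in $[t_{2i}-q,t_{2i}]$, for $i=1,\ldots,k$;
3. the atoms of scale $4q$ with centre in $[t_1-q,t_1]$.

Let $B_*$ be the sum of $h^{-1}\psi_{h,x}\psi_{h,x}^T$ over these atoms, all of which are supported in the arc.

Let $s$ be constant on each segment, with jump $g_i$ at $t_i$. Put

$$\alpha_i=2g_{2i-1}+3g_{2i},\qquad\beta_i=g_{2i-1}+4g_{2i}+g_{2i+1}.$$

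By (11), the atom of type 2 with centre $t_{2i}-vq$ has coefficient $-(q/8)^{1/2}\{v\alpha_i+(1-v)\beta_i\}$. The coefficients of type 3 have modulus between $q^{1/2}|g_1|/2$ and $q^{1/2}|g_1|$. Hence

$$\langle B_*s,s\rangle\ge cq\Big\{g_1^2+\sum_i(\alpha_i^2+\beta_i^2)\Big\}.$$

The jumps are recovered from

$$g_{2i}=\tfrac13(\alpha_i-2g_{2i-1}),\qquad g_{2i+1}=\tfrac53g_{2i-1}+\beta_i-\tfrac43\alpha_i .$$

Let $G=(5/3)^k$. For a general $f$, let $s$ consist of its segment means. By (14), both $\|f-s\|^2$ and $\langle B_*s,s\rangle$ are at most $CJ\langle B_*f,f\rangle$. The recursion then gives

$$\operatorname{osc}(f;[0,6q))\le CJ\langle B_*f,f\rangle,\qquad\operatorname{osc}(f;\text{arc})\le CJG^2\langle B_*f,f\rangle. \tag{15}$$

Thus $B_*\succeq\lambda I$ on vectors of mean zero on the arc, with $\lambda=c/(JG^2)$.

**Step 3: large killed coefficients.** Let $s^*$ be the step function of mean zero with $g_1=1$ and all $\alpha_i=\beta_i=0$. Its last jump is $G$, so $\|s^*\|\ge Gq^{1/2}$. Let $f_*$ have mean zero and solve $B_*f_*=s^*/\|s^*\|$. Both $\|f_*\|$ and $\langle B_*f_*,f_*\rangle$ are at most $1/\lambda$.

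Among the killed atoms, only those of type 3 fail to be orthogonal to $s^*$. Therefore

$$Gq^{1/2}\le\langle B_*f_*,s^*\rangle\le\tfrac12q^{1/2}\max_{\text{type 3}}|d_{4q,x}(f_*)|.$$

After a change of sign if necessary, some coefficient of type 3 equals $2\gamma$, with $\gamma\ge G$.

Two atoms of type 3 at distance at most $\delta q$ differ in norm by at most $C\delta^{1/2}$. By (15), the corresponding coefficients of $f_*$ differ by at most $C\delta^{1/2}JG$. Take $\delta=c_3/J^2$ with $c_3$ small. Then there are $\lfloor\delta q\rfloor$ consecutive atoms of type 3 whose coefficients lie in $[\gamma,3\gamma]$. For any subset $X_*$ of them, (15) also gives

$$\langle P_{X_*}f,f\rangle\le\delta\operatorname{osc}(f;[0,6q))\le\eta\langle B_*f,f\rangle .$$

**Step 4: choice of parameters.** Let $p=\lfloor R/(C_1J^2)\rfloor\ge1$, where $C_1$ is a large constant. Let $k$ be the largest integer with $G^2\le\kappa^3$, so that $1\le k\le CJ$. Let $q$ be the largest power of two with $3q(2k+2)p\le n$. Then $q\ge cJ\kappa$.

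Place $p$ copies of the arc side by side, and let $f_0$ equal $f_*$ on each and zero elsewhere. Kill the atoms listed in Step 2 on each arc, and all atoms supported in the unused part of the circle. Every kept atom then crosses one of at most $CpJ$ segment boundaries, so $\operatorname{tr}T_a\le CpJ^2$.

Take $h=4q$ and $w=\lceil hG^{-2/3}\rceil\le Cq/\kappa$. For large $C_2$, we have $w\le\delta q$. On each arc, choose $\lfloor\delta q/w\rfloor$ runs of length $w$ from the atoms found in Step 3. All the conditions of Lemma B.2 hold, with $\mathcal V$ the space of vectors supported on the arcs and having mean zero on each. The number of runs is

$$M\ge cp\kappa/J^2\ge cR\kappa/J^4 .$$

For large $C_1$, the ideal risk in the lemma is at most $CpJ^2\le R$, and the norm is at most $2p^{1/2}/\lambda\le R^{1/2}\kappa^3\le\min(A,n^4)$. Hence $\rho_n(R,A)\ge cM/J\ge cR\kappa/J^5$. $\square$
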